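# Joint Pricing and Inventory Control with Lead Times and Fixed Ordering Cost: The Linear-Quadratic Case and a Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a periodic review, finite horizon model in which a firm prices a single product and places orders that arrive $L$ periods later. Demand is additive and shortages are backlogged. Prices can be revised while an order is in transit, so the inventory position is not a sufficient statistic and the natural dynamic program has $L$ state variables. We show that the lead time can be removed exactly when demand is linear in an unrestricted price and the inventory cost is quadratic. For every $L$, every ordering cost function and every exogenous noise process with finite variances, the problem is equivalent to one without lead time, whose inventory is an explicit weighted sum of the stock and the outstanding orders. An $(s,S)$ policy in this weighted position is optimal if, in addition, the noise is independent, inventory costs are strictly convex, and each order has a linear cost plus a fixed cost that does not increase over time. We then prove a converse for $L\ge2$. Give one period a strictly concave revenue function and a convex inventory cost that are not of the linear-quadratic form. Under growth and nondegeneracy conditions, the other periods can be chosen linear-quadratic, with time dependent data, so that the optimal decision switches between ordering and not ordering arbitrarily often as the initial stock increases.

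## 1 Introduction

A firm can usually change its price much faster than it can obtain new stock. This is a main reason to coordinate the two decisions: while an order is on its way, the price is the instrument that remains for matching demand with supply. Yet the models for which optimal pricing and ordering policies are known almost all assume immediate delivery.

When prices are exogenous this assumption is harmless. Karlin and Scarf [10] showed that, with backlogging, the stock and the outstanding orders can be added into one number, the inventory position. The $(s,S)$ theorem of Scarf [12] then applies for any lead time. With pricing the argument breaks down, because demand during the lead time depends on prices not yet chosen, and these depend on when each outstanding order arrives.

For zero lead time, Federgruen and Heching [7] established the optimality of base-stock list price policies when there is no fixed cost. Our starting point is the paper of Chen and Simchi-Levi [4], who include a fixed cost. They prove that the $(s,S,p)$ policy proposed by Thomas [13] is optimal for additive demand, and that it can fail for multiplicative demand. See [5] for a survey.

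Much less is known for positive lead times, and the following results all concern linear ordering costs. Pang, Chen and Feng [11] derive monotonicity and sensitivity properties of the optimal decisions, which remain functions of the whole pipeline. Chen, Stolyar and Xin [6] prove that constant orders are asymptotically optimal for long lead times. The work closest to ours is that of Bernstein, Li and Shang [1]. They propose a heuristic that prices myopically and orders up to a target for a *price-deflated inventory position*, a weighted sum of the stock and the pipeline. The idea of weighting the pipeline to account for future prices is theirs. Weighted positions are also used as heuristics when orders can cross; see Wang [14]. To our knowledge, no exact reduction of the pricing problem to one state variable has been given for general lead times, even without a fixed cost.

We ask when the theorem of Chen and Simchi-Levi for additive demand survives a lead time. Our answer has two parts.

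First, it survives every lead time when demand is linear in an unrestricted price and inventory costs are quadratic. These are the functional forms of the classical production planning and pricing models of Holt et al. [8] and Blinder [3]. The value function is neither quadratic nor concave, because orders are nonnegative and carry a fixed cost. Nevertheless, one weighted position is an exact sufficient statistic for ordering. The weights depend only on the slopes of the demand curves and the curvatures of the inventory costs. The reduction itself holds for arbitrary ordering costs, including capacities, and for dependent demands.

Second, for $L\ge2$ this class cannot be enlarged, in a sense made precise in Theorem 4.1. One period with a non-quadratic cost, a nonlinear demand curve or a price limit can break the ordering region into arbitrarily many pieces.

The weights come from the variance recursion of the Kalman filter [9]. A connection between delayed inputs and estimation is known in linear-quadratic control; see Zhang, Duan and Xie [15]. There every input has a quadratic cost and the optimal policy is linear, whereas our delayed input has an arbitrary cost.

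Section 2 describes the model. Section 3 removes the lead time in the **linear-quadratic case** and derives the optimal policy. Section 4 proves the converse for **general revenue and cost functions**. Section 5 gives closed forms for stationary data, and Section 6 discusses extensions and limitations.

## 2 The Model

A firm sells one product in periods $t=1,\ldots,T$. An order placed in period $t$ is delivered at the start of period $t+L$, where $1\le L<T$. The last order is placed in period $N=T-L$. Let

- $p_t$ = price in period $t$,
- $q_t\ge0$ = quantity ordered in period $t$,
- $x_t$ = stock at the end of period $t$, negative if there is a backlog.

The initial stock $x_0$ and the outstanding orders $q_{1-L},\ldots,q_0$ are given.

**Assumption 1** *Demand in period $t$ is $D_t(p_t)+\beta_t$, where $E\{\beta_t^2\}<\infty$. The information at the start of period $t$ is a $\sigma$-field $\mathcal F_t$. These $\sigma$-fields increase with $t$ and are not affected by the decisions, and $\beta_t$ is $\mathcal F_{t+1}$-measurable.*

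We write $E_t$ for expectation given $\mathcal F_t$. A policy chooses $p_t$ and $q_t$ as square integrable, $\mathcal F_t$-measurable random variables. Choosing a price is equivalent to choosing $d_t=D_t(p_t)$ in a closed interval $I_t$, which is a single point if the price is fixed. The stock evolves as

$$x_t=x_{t-1}+q_{t-L}-d_t-\beta_t .$$

Holding and shortage costs are given by a convex function $h_t(x_t)$. The ordering cost is a Borel function $C_t(q)\in[0,\infty]$ with $C_t(0)=0$; the value $\infty$ marks infeasible quantities. The firm maximizes

$$E\Big\{\sum_{t=1}^T\big[p_t(d_t+\beta_t)-h_t(x_t)\big]-\sum_{t=1}^N C_t(q_t)\Big\}. \tag{1}$$

For results on the form of the policy we need more. Let $\delta(q)=1$ for $q>0$ and $\delta(0)=0$.

**Assumption 2** *Each $\beta_t$ has mean zero and is independent of $\mathcal F_t$. Moreover, $C_t(q)=k_t\delta(q)+c_tq$, where $c_t\ge0$ and $k_1\ge\cdots\ge k_N\ge0$.*

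Under Assumption 2 the expected revenue of period $t$ is $R_t(d_t)$, where $R_t(d)=dD_t^{-1}(d)$. The natural state is then the $L$-dimensional vector $(x_{t-1}+q_{t-L},q_{t-L+1},\ldots,q_{t-1})$.

**Definition 2.1** *Period $t$ is* linear-quadratic *if, up to an additive constant, $h_t(x)=r_t(x-\tau_t)^2$ with $r_t\ge0$, and one of the following holds:*

*(i) $D_t(p)=b_t-a_tp$ with $a_t>0$, and the price is unrestricted;*

*(ii) the price is fixed. In this case we put $a_t=0$ and $b_t=d_t$.*

We use Scarf's $k$-convexity in the form given in [4].

**Definition 2.2** *A function $f$ on the real line is $k$-convex if, whenever $y\le y'$ and $\lambda\in[0,1]$,*

$$f((1-\lambda)y+\lambda y')\le(1-\lambda)f(y)+\lambda f(y')+\lambda k .$$

The following facts are standard; see [2] and [12].

**Lemma 1** *Let $f$ be $k$-convex.*

*(a) $f$ is $k'$-convex for $k'\ge k$. The sum of $f$ and a convex function is $k$-convex. So is $E\{f(y-\xi)\}$, provided $E|f(y-\xi)|<\infty$ for all $y$.*

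*(b) Suppose $f$ is continuous and tends to $\infty$ as $|y|\to\infty$. There are $s\le S$ such that $\min_{y\ge z}\{k\delta(y-z)+f(y)\}$ is attained at $y=S$ if $z<s$, and at $y=z$ otherwise. The minimum value is continuous and $k$-convex in $z$.*

## 3 Linear Demand and Quadratic Cost

Throughout this section Assumption 1 holds and every period is linear-quadratic.

We first write (1) as a cost minimization problem. If $a_t>0$, define the list price and the scaled discount by

$$p_t^0=\frac{b_t+E_t\beta_t}{2a_t},\qquad u_t=\sqrt{a_t}\,(p_t^0-p_t).$$

The conditional expected revenue is $a_t(p_t^0)^2-u_t^2$. Demand is $W_t+\sqrt{a_t}\,u_t$, where $W_t=b_t-a_tp_t^0+\beta_t$ does not depend on the policy. If $a_t=0$, put $W_t=b_t+\beta_t$ and let $u_t$ be a dummy decision that costs $u_t^2$ and has no effect.

With $\tau_0=0$, replacing $x_t$ by $x_t-\tau_t$ and $W_t$ by $W_t+\tau_t-\tau_{t-1}$ makes all targets zero. Maximizing (1) is therefore equivalent to minimizing

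$$J=E\Big\{\sum_{t=1}^T(u_t^2+r_tx_t^2)+\sum_{t=1}^NC_t(q_t)\Big\},\qquad x_t=x_{t-1}+q_{t-L}-W_t-\sqrt{a_t}\,u_t. \tag{2}$$

Our approach is to keep a price plan for the periods whose deliveries have already been decided. We show that a new order interacts with this plan only through the stock at which the plan ends.

Given $t\le n\le T$, an initial stock $x$ and net inflows $g=(g_t,\ldots,g_n)$, consider the deterministic problem

$$P_{t,n}(x,g)=\min_{u_t,\ldots,u_n}\sum_{j=t}^n(u_j^2+r_jx_j^2),\qquad x_{t-1}=x,\quad x_j=x_{j-1}+g_j-\sqrt{a_j}\,u_j. \tag{3}$$

Its minimizer is unique and linear in $(x,g)$, so $P_{t,n}$ is a quadratic form. Let $U_{t,n}(x,g)$ be the first decision of the optimal plan and $X_{t,n}(x,g)$ its final stock. Put $P_{t,t-1}=0$ and $X_{t,t-1}(x,g)=x$. Components of $g$ outside the indicated range are ignored.

Starting from $\sigma_{t,t-1}=0$, define

$$\gamma_{t,n}=\frac1{1+r_n(\sigma_{t,n-1}+a_n)},\qquad \sigma_{t,n}=\gamma_{t,n}(\sigma_{t,n-1}+a_n). \tag{4}$$

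The next two lemmas describe the effect of adding a last period to the plan and of removing its first period.

**Lemma 2** *Let $y=X_{t,n-1}(x,g)+g_n$. Then*

$$P_{t,n}(x,g)=P_{t,n-1}(x,g)+r_n\gamma_{t,n}y^2,\qquad X_{t,n}(x,g)=\gamma_{t,n}y .$$

**Proof.** We show at the same time, by induction on $n$, that the least cost of a plan ending with $x_n=v$ is

$$P_{t,n}+(v-X_{t,n})^2/\sigma_{t,n}.$$

Here $0/0=0$, and a positive number divided by zero is $\infty$. The claim holds for $n=t-1$.

Assume it for $n-1$, and put $\sigma=\sigma_{t,n-1}+a_n$. Subject to $v=v'+g_n-\sqrt{a_n}\,u$, the minimum of $(v'-X_{t,n-1})^2/\sigma_{t,n-1}+u^2$ is $(v-y)^2/\sigma$. Hence the least cost of ending at $v$ is

$$P_{t,n-1}+\frac{(v-y)^2}{\sigma}+r_nv^2=P_{t,n-1}+r_n\gamma_{t,n}y^2+\frac{(v-\gamma_{t,n}y)^2}{\gamma_{t,n}\sigma}.$$

The identity also holds for $\sigma=0$, when $\gamma_{t,n}=1$. Minimizing over $v$ gives both formulas and completes the induction. ■

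**Lemma 3** *For any $u$, put $x'=x+g_t-\sqrt{a_t}\,u$ and $e=u-U_{t,n}(x,g)$. Then*

$$u^2+r_tx'^2+P_{t+1,n}(x',g)=P_{t,n}(x,g)+\rho_{t,n}e^2,$$

$$X_{t+1,n}(x',g)=X_{t,n}(x,g)-\sqrt{a_t}\,X_{t+1,n}(1,0)\,e,$$

*where $\rho_{t,n}=1+a_t\big(r_t+P_{t+1,n}(1,0)\big)$. Moreover, $U_{t,n}=\tfrac12\sqrt{a_t}\;\partial P_{t,n}/\partial x$.*

**Proof.** The left side of the first identity is quadratic in $u$ with leading coefficient $\rho_{t,n}$. By the principle of optimality, its minimum is $P_{t,n}(x,g)$ and is attained at $e=0$.

The left side of the second identity is affine in $u$ with the stated slope. It equals $X_{t,n}(x,g)$ at $e=0$, because the tail of an optimal plan is optimal.

Finally, $x$ and $u_t$ affect the stocks in (3) only through $x-\sqrt{a_t}\,u_t$. The first order condition for $u_t$ and the envelope theorem give the last formula. ■

We now return to the stochastic problem. Let $n(t)=\min\{t+L,T\}$. The forecast net inflows in period $t$ are

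$$g^t_j=q_{j-L}-E_tW_j,\qquad t\le j\le n(t).$$

They are $\mathcal F_t$-measurable. For $t\le N$, define the *weighted position*

$$z_t=X_{t,t+L-1}(x_{t-1},g^t)-E_tW_{t+L}.$$

It does not involve the current order $q_t$. By Lemma 2,

$$z_t=w_{t,t}\,x_{t-1}+\sum_{j=t}^{t+L-1}w_{t,j}\,(q_{j-L}-E_tW_j)-E_tW_{t+L},\qquad w_{t,j}=\prod_{i=j}^{t+L-1}\gamma_{t,i}. \tag{5}$$

The weights lie in $(0,1]$ and are non-decreasing in the delivery date. A unit that arrives early counts for less, since part of it will be sold through lower prices before the new order arrives. If all prices are fixed, every weight is one and (5) is the usual inventory position less expected demand.

We measure the actual discount from the planned one:

$$e_t=u_t-U_{t,n(t)}(x_{t-1},g^t). \tag{6}$$

Finally, put $\rho_t=\rho_{t,n(t)}$ and

$$\gamma_t=\gamma_{t,t+L},\quad \kappa_t=r_{t+L}\gamma_t\quad(t\le N),\qquad \nu_t=\sqrt{a_t}\,w_{t+1,t+1}\quad(t<N).$$

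**Theorem 3.1** *Suppose Assumption 1 holds and every period is linear-quadratic.*

*(a) Equation (6) is a one-to-one correspondence between adapted square integrable pairs $(q,u)$ and adapted square integrable pairs $(q,e)$.*

*(b) There are square integrable, $\mathcal F_{t+1}$-measurable random variables $\xi_t$, the same for all policies, such that*

$$z_{t+1}=\gamma_t(z_t+q_t)-\nu_te_t-\xi_t,\qquad t<N. \tag{7}$$

*(c) There is a constant $J_0$ such that, for every policy,*

$$J=J_0+E\Big\{\sum_{t=1}^N\big[C_t(q_t)+\kappa_t(z_t+q_t)^2\big]+\sum_{t=1}^T\rho_te_t^2\Big\}. \tag{8}$$

**Proof.** The second term of (6) involves only the initial data, exogenous variables, orders up to period $t$, and $u_1,\ldots,u_{t-1}$. It is linear in them and $\mathcal F_t$-measurable. Thus $u$ can be recovered recursively from $(q,e)$, which proves (a).

Define the forecast revisions $\varepsilon^t_j=E_{t+1}W_j-E_tW_j$ for $j\ge t$. They do not depend on the policy, and $E_t\varepsilon^t_j=0$. Put $x'=x_{t-1}+g^t_t-\sqrt{a_t}\,u_t$. Then

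$$x_t=x'-\varepsilon_t^t,\qquad g_j^{t+1}=g_j^t-\varepsilon_j^t\quad(t<j\le n(t)). \tag{9}$$

For $t\le N$, the number $y$ of Lemma 2 with $n=t+L$ is

$$X_{t,t+L-1}(x_{t-1},g^t)+g^t_{t+L}=z_t+q_t. \tag{10}$$

Let $t<N$. By (9), the linearity of $X$, Lemma 3, and Lemma 2 with (10),

$$\begin{aligned}
X_{t+1,t+L}(x_t,g^{t+1})&=X_{t+1,t+L}(x',g^t)-X_{t+1,t+L}(\varepsilon_t^t,\varepsilon^t)\\
&=\gamma_t(z_t+q_t)-\nu_te_t-X_{t+1,t+L}(\varepsilon_t^t,\varepsilon^t).
\end{aligned}$$

This proves (b), with

$$\xi_t=X_{t+1,t+L}(\varepsilon_t^t,\varepsilon^t)+E_{t+1}W_{t+L+1}. \tag{11}$$

For (c), let $Q_t=P_{t,n(t-1)}(x_{t-1},g^t)$ be the cost of the plan inherited in period $t$. Then $Q_1$ does not depend on the policy, and $Q_{T+1}=0$. Consider the quadratic form

$$\Psi_t(x,g)=r_tx^2+P_{t+1,n(t)}(x,g).$$

By (9), $r_tx_t^2+Q_{t+1}$ is the value of $\Psi_t$ at $(x',g^t)-(\varepsilon_t^t,\varepsilon^t)$. The first vector is $\mathcal F_t$-measurable and the second has conditional mean zero, so the cross term has expectation zero. Lemma 3 now gives

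$$E\{u_t^2+r_tx_t^2+Q_{t+1}\}=E\{P_{t,n(t)}(x_{t-1},g^t)+\rho_te_t^2\}+E\{\Psi_t(\varepsilon_t^t,\varepsilon^t)\}.$$

If $t\le N$, Lemma 2 and (10) show that $P_{t,n(t)}(x_{t-1},g^t)=Q_t+\kappa_t(z_t+q_t)^2$. If $t>N$, then $n(t)=n(t-1)$ and this term equals $Q_t$. Summing over $t$, the terms $Q_2,\ldots,Q_T$ cancel. We obtain (8) with

$$J_0=E\{Q_1\}+\sum_{t=1}^TE\{\Psi_t(\varepsilon_t^t,\varepsilon^t)\}. \tag{12}$$

■

Equations (7) and (8) describe a pricing and inventory problem with **no lead time**. Its stock is $z_t$, a fraction $\gamma_t$ of the stock survives each period, and its demand $\nu_te_t+\xi_t$ is additive. The weights and the coefficients $\gamma_t,\kappa_t,\nu_t,\rho_t$ can all be computed in $O(TL)$ arithmetic operations.

To solve this problem we use the monotonicity argument of Chen and Simchi-Levi [4], in the following form.

**Lemma 4** *Let $F$ be continuous, nonnegative and $k$-convex, and let $\gamma,\rho>0$ and $\nu\ge0$. Then*

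$$M(y)=\min_e\{\rho e^2+F(\gamma y-\nu e)\}$$

*is continuous and $k$-convex. It has a Borel minimizer $e(y)$, which satisfies $\rho e(y)^2\le F(\gamma y)$.*

**Proof.** Comparison with $e=0$ confines the minimization to $\rho e^2\le F(\gamma y)$. This gives existence of a minimizer, the bound, and continuity of $M$.

Choose any minimizers $e(y)$ and put $v(y)=\gamma y-\nu e(y)$. We claim that $v$ is non-decreasing. If $\nu=0$, then $e(y)=0$ and this is clear. Otherwise $v(y)$ minimizes $(\rho/\nu^2)(\gamma y-v)^2+F(v)$. Adding the optimality inequalities at $y$ and $y'$ gives $(y'-y)(v(y')-v(y))\ge0$. The claim follows, and it implies that $e$ is Borel.

For $y\le y'$, use the decision $(1-\lambda)e(y)+\lambda e(y')$ at the point $(1-\lambda)y+\lambda y'$. Since $v(y)\le v(y')$, the $k$-convexity of $F$ applies. Together with the convexity of $e^2$, it gives the inequality of Definition 2.2 for $M$. ■

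**Theorem 3.2** *Suppose Assumptions 1 and 2 hold, every period is linear-quadratic, and $r_t>0$ for $t>L$. There are numbers $s_t\le S_t$ and functions $e_t(\cdot)$ of one variable for which the following policy is optimal.*

*(a) In period $t\le N$, order $S_t-z_t$ if the weighted position $z_t$ is below $s_t$. Otherwise do not order.*

*(b) If $a_t>0$, charge*

$$p_t=p_t^0-\frac{U_{t,n(t)}(x_{t-1},g^t)+e_t(z_t+q_t)}{\sqrt{a_t}},$$

*where the term $e_t$ is omitted for $t\ge N$.*

**Proof.** Under Assumption 2 we have $\varepsilon_t^t=\beta_t$, and all other revisions vanish. By (11),

$$\xi_t=w_{t+1,t+1}\beta_t+E\{W_{t+L+1}\},$$

which is independent of $\mathcal F_t$. For $t\ge N$ the decision $e_t$ affects only its own cost in (8), so $e_t=0$ is optimal. The dynamic program for (7) and (8) starts from $G_N(y)=\kappa_Ny^2$ and reads

$$V_t(z)=\min_{y\ge z}\{k_t\delta(y-z)+c_t(y-z)+G_t(y)\},$$

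$$G_t(y)=\kappa_ty^2+\min_e\big\{\rho_te^2+E\{V_{t+1}(\gamma_ty-\nu_te-\xi_t)\}\big\}.$$

We show by backward induction that $G_t$ and $V_t$ are nonnegative, continuous, $k_t$-convex and of at most quadratic growth. This is clear for $G_N$.

Suppose it holds for $G_t$. Since $G_t(y)\ge\kappa_ty^2$ and $\kappa_t>0$, Lemma 1(b) applies to $c_ty+G_t(y)$. It yields $s_t$ and $S_t$, and shows that $V_t$ is continuous and $k_t$-convex. Also $0\le V_t\le G_t$. By Lemma 1(a) and dominated convergence, $F(v)=E\{V_t(v-\xi_{t-1})\}$ has the same four properties. Lemma 4 and $k_{t-1}\ge k_t$ then give them for $G_{t-1}$.

The minimizing decisions are Borel and grow at most linearly, so they define a square integrable policy. This policy minimizes (8). Theorem 3.1 and equation (6) translate it into (a) and (b). ■

## 4 General Revenue and Cost Functions

Without a lead time, the theorem of [4] for additive demand allows any concave revenue and any convex inventory cost. One might therefore expect our quadratic assumptions to be only a convenience, and a reorder point to exist in general. We show that this is false for every $L\ge2$.

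Let $R$ be a revenue function on a closed interval $I$, and let $h$ be an inventory cost. For a unit cost $c\ge0$, the *myopic demand* at stock $x$ is

$$d_c(x)=\operatorname{argmax}_{d\in I}\{R(d)-cd-h(x-d)\}.$$

**Assumption 3** *$R$ is continuous and strictly concave on $I$. If $I$ is unbounded, $R(d)/|d|\to-\infty$ as $|d|\to\infty$ in $I$. The function $h$ is finite, nonnegative and convex. The function $d_0$ is not constant.*

The last condition says only that the myopic price responds to the stock. Under Assumption 3 the maximizer $d_c(x)$ is unique and locally bounded in $x$, and hence continuous.

An *instance containing $(R,h)$* is an instance satisfying Assumptions 1 and 2 with the following properties:

- period 2 has revenue $R$ on $I$, cost $h$, and no noise;
- all other periods are linear-quadratic, with $r_t>0$ for $t>L$;
- the ordering cost is $k\delta(q)+cq$ in every period, for some $c\ge0$.

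**Theorem 4.1** *Fix $L\ge2$, $k>0$ and a pair $(R,h)$ satisfying Assumption 3.*

*(a) If $I=\mathbb R$ and both $R$ and $h$ are quadratic, then every instance containing $(R,h)$ has an optimal $(s,S)$ policy in the weighted position.*

*(b) Otherwise, for every $m\ge1$ there is an instance containing $(R,h)$, with $T=L+m+2$ and no outstanding orders, that has the following property. There are initial stocks*

$$x^{(1)}<x^{(2)}<\cdots<x^{(2m)}$$

*such that, in period 1, it is strictly better not to order at $x^{(i)}$ for odd $i$, and strictly better to order for even $i$.*

In case (b), no reorder point rule based on an index that increases with the stock can be optimal.

The reason is that the next price absorbs part of the current demand shock. Outside the linear-quadratic class, the part absorbed depends on the stock. The firm orders now when the remaining part fits its later order cycles, and waits when it does not. The next two lemmas supply these ingredients. They are proved in Appendices A and B.

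**Lemma 5** *Under Assumption 3, if $d_c$ is affine for every $c\ge0$, then $I=\mathbb R$ and both $R$ and $h$ are quadratic.*

**Lemma 6** *Let $\ell>0$, let $\ell_1,\ldots,\ell_m$ be distinct numbers in $[\ell,2\ell]$, and put $Z=\{0,-\ell_1,\ldots,-\ell_m\}$. There is an $(m+1)$-period problem with no demand, immediate delivery, ordering cost $k\delta(q)$ and strictly convex quadratic inventory costs, whose optimal cost from initial stock $v$ is a constant plus a function $\Omega(v)$ such that*

*(i) $\Omega=0$ on $Z$;*

*(ii) $\Omega(v)\ge\eta\min\{1,\operatorname{dist}(v,Z)^2\}$ for some $\eta>0$ and all $v$;*

*(iii) $\Omega(v)=k$ for all sufficiently negative $v$.*

**Proof of Theorem 4.1.** Part (a) follows from Theorem 3.2, since an additive constant in $R$ is irrelevant. We prove (b).

<u>Step 1: The stock levels.</u> By Lemma 5 there is $c\ge0$ for which $\varphi(x)=x-d_c(x)$ is not affine. If $\varphi(x+A)-\varphi(x)$ were independent of $x$ for every $A>0$, it would be a continuous additive function of $A$, and $\varphi$ would be affine. Hence for some $A>0$ the continuous function

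$$\Delta(x)=|\varphi(x+A)-\varphi(x)|$$

is not constant.

We can therefore choose $\ell>0$ and points $x'_0<x'_1<\cdots<x'_m$ at which $\Delta$ takes distinct values in $[\ell,2\ell]$. Apply Lemma 6 with $\ell_i=\Delta(x_i')$ for $i=1,\ldots,m$.

The difference set $Z-Z$ is finite, while $\Delta$ takes infinitely many values on each interval $(x'_{i-1},x'_i)$. Choose $x''_i$ in this interval with $\Delta(x_i'')\notin Z-Z$.

<u>Step 2: The instance.</u> Prices are fixed except in period 2. The constants $\epsilon>0$ and $M>0$ are chosen below.

- In period 1, demand is $0$ or $A$ with equal probability, and there is no inventory cost.
- Period 2 has the data $(R,h)$.
- Periods $3,\ldots,L$, if any, have no demand and no inventory cost.
- Period $L+1$ has demand $M$ and inventory cost $\epsilon(x/M)^2$.
- The last $m+1$ periods are those of Lemma 6, with $cx$ subtracted from the inventory cost of period $T$. They receive the orders $q_2,\ldots,q_{m+2}$.

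The subtraction only shifts the target of period $T$ and adds a constant. Total purchases equal $x_T-x_0$ plus total demand. Thus the purchase costs and the term $-cx_T$ together amount to $cd$, where $d$ is the demand of period 2, plus a term that does not depend on the policy.

Let the initial stock be $x+A$. Period 2 then starts with a stock $\omega\in\{x,x+A\}$. It receives no delivery, because $L\ge2$. Let $F(\omega,d)\ge0$ be the excess of $cd-R(d)+h(\omega-d)$ over its minimum in $d$. As a function of $d$, it has compact sublevel sets and vanishes only at $d_c(\omega)$.

Everything after period 1 is deterministic. Up to a term independent of the policy, the least expected cost given $q_1=q$ is therefore

$$\Phi(x,q)=k\delta(q)+\frac12\sum_{\omega\in\{x,x+A\}}\ \inf_{d\in I}\Big\{F(\omega,d)+\epsilon\frac{v^2}{M^2}+\Omega(v)\Big\},\qquad v=\omega-d+q-M .$$

<u>Step 3: Ordering at $x_i''$ is expensive.</u> For every $q>0$ we have $\Phi(x,q)\ge k+\Theta(x)$, where

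$$\Theta(x)=\inf_{y\in\mathbb R}\ \frac12\sum_{\omega\in\{x,x+A\}}\ \inf_{d\in I}\{F(\omega,d)+\Omega(\omega-d+y)\}.$$

This function depends on neither $\epsilon$ nor $M$.

Suppose $\Theta(x)=0$ and take a minimizing sequence. For both values of $\omega$, the demand $d$ tends to $d_c(\omega)$. By (ii), the distance from $\omega-d+y$ to $Z$ tends to zero. Subtracting the two positions shows that $\Delta(x)\in Z-Z$.

It follows that $\Theta(x_i'')>0$ for every $i$. Fix $\epsilon$ with $0<\epsilon<\min_i\Theta(x_i'')$.

<u>Step 4: Ordering at $x_i'$ is cheap.</u> The numbers $\varphi(x_i')$ and $\varphi(x_i'+A)$ differ by $\ell_i$. Some translation $y$ therefore takes them to $\{0,-\ell_i\}\subset Z$. For large $M$ the order $q=M+y$ is positive. Taking $d=d_c(\omega)$ and using (i),

$$\Phi(x_i',M+y)\le k+4\epsilon\ell^2/M^2 .$$

<u>Step 5: The cost of waiting.</u> For fixed $x$, we claim that $\Phi(x,0)\to k+\epsilon$ as $M\to\infty$. Taking $d=d_c(\omega)$ and using (iii) shows that each infimum has upper limit at most $k+\epsilon$. For large $M$ we may then restrict $d$ to the compact set where $F(\omega,d)\le k+\epsilon+1$. Uniformly on this set, $v/M\to-1$ and eventually $\Omega(v)=k$. This proves the claim.

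For large $M$, Steps 3 to 5 show that waiting is strictly better at each $x_i''$ and ordering is strictly better at each $x_i'$. The required initial stocks are

$$x_1''+A<x_1'+A<\cdots<x_m''+A<x_m'+A .$$

■

The reorder point is also lost when all holding and shortage costs are linear.

**Proposition 1** *For every $L\ge2$ and $k>0$ there is an instance with the following properties. It satisfies Assumptions 1 and 2, with ordering cost $k\delta(q)$. Each period has either a linear demand curve or a fixed price, and each inventory cost is a nonnegative multiple of $|x|$. Ordering is strictly better at some initial stock, and not ordering is strictly better at a lower one.*

**Proof.** Take $R(d)=d(4-d)$ on $I=[0,4]$ and $h(x)=|x|$. Then $d_0$ is bounded and not constant, so it is not affine. Repeat the preceding proof with $c=0$ and $m=1$, using the cost $\epsilon|x|/M$ in period $L+1$.

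Replace the problem of Lemma 6 by two periods with demands $0$ and $\ell_1$ and costs $(k/\ell_1)|x|$ and $(2k/\ell_1)|x|$. From stock $v$, the plans cost as follows.

- With no order, the cost is at least $k+(k/\ell_1)|v-\ell_1|$, and it equals $k$ at $v=\ell_1$.
- With an order in the second period only, the cost is at least $k+(k/\ell_1)|v|$, and $k$ is attainable at $v=0$.
- With an order in the first period, the cost is at least $2k$, and $2k$ is attainable for $v<0$.

Hence (i)–(iii) hold with $Z=\{0,\ell_1\}$. Steps 2 to 5 apply as before, with an error of order $1/M$ in Step 4. ■

## 5 Special Case: Stationary Data

Suppose that $a_t=a>0$, $b_t=b$, $r_t=r>0$ and $\tau_t=0$ for all $t$, and that Assumptions 1 and 2 hold. Let $\mu=b/2$ be the expected demand at the list price. Define $\theta>0$ and $\chi_j$ by

$$\cosh\theta=1+\frac{ar}2,\qquad \chi_j=\cosh\big((j+\tfrac12)\theta\big).$$

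**Corollary 1** *In the stationary linear-quadratic model, for $t\le N$, the weighted position is*

$$z_t=\frac1{\chi_L}\Big[\chi_0x_{t-1}+\sum_{j=0}^{L-1}\chi_j(q_{t-L+j}-\mu)\Big]-\mu,$$

*and the linear part of the optimal discount is*

$$U_{t,t+L}=\frac{\sqrt r}{\chi_{L+1}}\Big[\sinh\big((L+1)\theta\big)\,x_{t-1}+\sum_{j=0}^L\sinh\big((L+1-j)\theta\big)(q_{t-L+j}-\mu)\Big].$$

*Moreover, $\gamma_t=1/\rho_t=\chi_L/\chi_{L+1}$. For $t<N$ we have $\nu_t=\sqrt a\,\chi_0/\chi_L$ and $\xi_t=\mu+(\chi_0/\chi_L)\beta_t$.*

**Proof.** By (4), $r\sigma_{t,n}=1-\gamma_{t,n}$. Hence $1/\gamma_{t,n+1}=2+ar-\gamma_{t,n}$, with the convention $\gamma_{t,t-1}=1$. Since $\chi_{-1}=\chi_0$ and $\chi_{j+1}=(2+ar)\chi_j-\chi_{j-1}$, we obtain $\gamma_{t,t+j}=\chi_j/\chi_{j+1}$. The products in (5) telescope to $w_{t,t+j}=\chi_j/\chi_L$. This gives $z_t$, $\gamma_t$, $\nu_t$ and $\xi_t$.

By Lemma 2,

$$P_{t,t+n}(x,g)=r\sum_{j=0}^n\frac{\big(\chi_0x+\sum_{i=0}^j\chi_ig_{t+i}\big)^2}{\chi_j\chi_{j+1}}.$$

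We also have $\sinh\theta=\sqrt{ar}\,\chi_0$ and

$$\tanh\big((j+\tfrac32)\theta\big)-\tanh\big((j+\tfrac12)\theta\big)=\frac{\sinh\theta}{\chi_j\chi_{j+1}} .$$

Summing gives

$$\sum_{j=i}^n\frac1{\chi_j\chi_{j+1}}=\frac{\sinh((n+1-i)\theta)}{\sqrt{ar}\,\chi_0\chi_i\chi_{n+1}} .$$

The formula for $U$ now follows from the last statement of Lemma 3. The same sum gives

$$aP_{t+1,t+L}(1,0)=\frac{\sqrt{ar}\,\sinh(L\theta)}{\chi_L}=1-\frac{\chi_{L-1}}{\chi_L},$$

and therefore $\rho_t=\chi_{L+1}/\chi_L$. ■

The two decisions weight the pipeline in opposite directions. The order responds most to the deliveries that come last, and the linear part of the price responds most to those that come first. For example, let $a=r=1$ and $L=2$. The weighted position gives weights $1/5$ and $2/5$ to the available stock and the next delivery. The linear part of the discount gives them weights $8/13$ and $3/13$, and gives the new order weight $1/13$.

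The formulas also show how pricing protects against a long lead time. For $t\le N$, the noise term of period $t$ in (12) is

$$\frac{\operatorname{Var}(\beta_t)}a\Big(\frac{\chi_{L+1}}{\chi_L}-1\Big)\le\frac{e^\theta-1}{a}\operatorname{Var}(\beta_t).$$

This is bounded in $L$. With a fixed price the corresponding term is $r(L+1)\operatorname{Var}(\beta_t)$. In addition, the noise that reaches the ordering problem is multiplied by $\chi_0/\chi_L\le2e^{-L\theta}$.

## 6 Extensions and Concluding Remarks

With linear demand, unrestricted prices and quadratic inventory costs, a lead time of any length reduces exactly to a zero lead time problem, and the $(s,S)$ structure carries over under Assumption 2 and strictly convex costs. For $L\ge2$, one period outside this class that satisfies Assumption 3 can destroy the structure. We note several further consequences.

- **General Ordering Costs:** Theorem 3.1 does not use the form of $C_t$. With independent noise, models with capacities, minimum quantities, batches or quantity discounts all reduce to a dynamic program in the single variable $z_t$. The weights are the same in each case.

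- **Discounting:** A discount factor $\alpha\in(0,1]$ is covered by replacing $a_t$, $r_t$ and $C_t$ in (2) with $\alpha^{-t}a_t$, $\alpha^tr_t$ and $\alpha^tC_t$.

- **Several Products:** Consider $m$ products with a common lead time. Let the demand vector be $b_t-A_tp_t+\beta_t$, with $A_t+A_t^\top$ positive definite and prices unrestricted. Let the inventory cost be $x^\top H_tx$ with $H_t$ symmetric and positive semidefinite, and allow any joint ordering cost. Theorem 3.1 then holds with vectors $z_t\in\mathbb R^m$ and matrix coefficients. The inventory state has dimension $m$ instead of $mL$. The proof is in Appendix C.

- **Price Limits:** The policy of Theorem 3.2 remains optimal under any price limits that it does not violate, since it solves a relaxation. If the noise is bounded, its prices from a given initial state are bounded. By Theorem 4.1, limits that bind can change the structure.

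Our results have clear limits. The linear-quadratic model does not itself prevent negative prices or demands, so this must be checked in an application. The instances of Section 4 have time dependent data, and they leave open whether a reorder point exists in stationary models with linear holding and shortage costs. We have not treated multiplicative demand, lost sales or the infinite horizon.

## 7 Appendix A

**Proof of Lemma 5.** The function $d_0$ is affine and not constant, so $I=\mathbb R$. Define

$$Y(\lambda)=\operatorname{argmax}_d\{R(d)+\lambda d\}.$$

By Assumption 3, $Y$ is well defined, continuous and non-decreasing. It maps onto $\mathbb R$, because $R$ has a supergradient at every point.

Fix $v$ and a subgradient $\lambda$ of $h$ at $v$, and put $d=Y(\lambda-c)$. For every $d'$,

$$R(d')-cd'-h(v+d-d')\le R(d')+(\lambda-c)d'-h(v)-\lambda d .$$

The right side is largest at $d'=d$, where equality holds. Hence $d=d_c(v+d)$. Writing $d_c(x)=\theta_cx+\eta_c$, we obtain

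$$(1-\theta_c)\,Y(\lambda-c)=\theta_cv+\eta_c\qquad\text{for all }v\text{ and all }\lambda\in\partial h(v). \tag{13}$$

Since $v$ is arbitrary, $\theta_c\ne1$.

We have $\theta_0\ne0$, so (13) with $c=0$ shows that $Y$ takes every real value on the set of subgradients of $h$. This set is an interval, and $Y$ is finite and monotone. The interval must therefore be all of $\mathbb R$.

Eliminating $v$ between the equations for $0$ and for $c>0$ gives constants $A_c$ and $B_c$ such that

$$Y(\lambda-c)=A_cY(\lambda)+B_c\qquad\text{for all }\lambda .$$

If $A_c\ne1$, choose $\lambda$ with $Y(\lambda)=B_c/(1-A_c)$. Then $Y(\lambda-nc)=Y(\lambda)$ for all $n\ge1$, which is impossible for a monotone function onto $\mathbb R$. So $A_c=1$ for every $c>0$.

Thus the increments of the continuous function $Y$ do not depend on $\lambda$, and $Y$ is affine with positive slope. Since $-\lambda$ is a supergradient of $R$ at $Y(\lambda)$, the function $R$ is quadratic. Finally, (13) with $c=0$ shows that the subgradient of $h$ is affine in $v$. Hence $h$ is quadratic. ■

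## 8 Appendix B

**Proof of Lemma 6.** Relabel so that $\ell_1>\cdots>\ell_m$. Put

$$\Lambda=\frac k{\ell^2},\qquad \alpha_i=\frac{\ell^2}{\ell^2+\ell_i^2}\quad(1\le i\le m),\qquad \alpha_0=0,\qquad \alpha_{m+1}=1,$$

and let $f(\alpha)=\sqrt{\alpha(1-\alpha)}$. Then $1/5\le\alpha_1<\cdots<\alpha_m\le1/2$ and $\ell f(\alpha_i)=\alpha_i\ell_i$.

Give period $j=1,\ldots,m+1$ the cost $r_j(x-\tau_j)^2$, where

$$r_j=\Lambda(\alpha_j-\alpha_{j-1}),\qquad \tau_j=-\ell\,\frac{f(\alpha_j)-f(\alpha_{j-1})}{\alpha_j-\alpha_{j-1}} .$$

For $1\le i\le m$ the partial sums telescope:

$$\sum_{j\le i}r_j=\Lambda\alpha_i,\qquad \sum_{j\le i}r_j\tau_j=-\Lambda\alpha_i\ell_i .$$

The corresponding sums over all periods are $\Lambda$ and $0$.

Let $B=\sum_jr_j\tau_j^2$. The first term of this sum is $k(1-\alpha_1)$ and the last is $k\alpha_m$. Since $|f'|\le1$ on $[1/5,1/2]$, the remaining terms add up to at most $k(\alpha_m-\alpha_1)$. Therefore

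$$B\le k\big(1+2(\alpha_m-\alpha_1)\big)\le\tfrac85k .$$

We now list the costs of all plans from initial stock $v$.

<u>Case 1:</u> No order is placed. The cost is $B+\Lambda v^2$.

<u>Case 2:</u> The only order is in period $i+1$, where $1\le i\le m$, and it raises the stock to $y$. Put $y_i=\alpha_i\ell_i/(1-\alpha_i)>0$. Completing the squares gives the cost

$$k+B+\Lambda\alpha_i(v+\ell_i)^2+\Lambda(1-\alpha_i)(y-y_i)^2-\frac{\Lambda\alpha_i\ell_i^2}{1-\alpha_i}.$$

The last fraction equals $\Lambda\ell^2=k$. The cost is thus at least $B+(\Lambda/5)(v+\ell_i)^2$. It equals $B$ for $v=-\ell_i$ and the feasible choice $y=y_i$.

<u>Case 3:</u> The only order is in period 1. By Case 1 the cost is at least $B+k$.

<u>Case 4:</u> There are two or more orders. The cost is at least $2k\ge B+2k/5$.

Let $\Omega(v)$ be the optimal cost minus $B$. The four cases prove (i) and (ii).

In particular, every plan from every initial stock costs at least $B$. A plan that orders in period 1 therefore costs at least $B+k$, and for $v<0$ ordering up to zero attains this value. A plan that does not order in period 1 costs at least $r_1(v-\tau_1)^2$, which exceeds $B+k$ for sufficiently negative $v$. This proves (iii). ■

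## 9 Appendix C

**Proof of the extension to several products.** Put

$$\bar A_t=\tfrac12(A_t+A_t^\top),\qquad p_t^0=\tfrac12\bar A_t^{-1}(b_t+E_t\beta_t),\qquad u_t=\bar A_t^{1/2}(p_t^0-p_t),\qquad B_t=A_t\bar A_t^{-1/2}.$$

We obtain (2) and (3) with $|u_t|^2+x_t^\top H_tx_t$ as the period cost and $B_tu_t$ in place of $\sqrt{a_t}\,u_t$. Starting from $\Sigma_{t,t-1}=0$, replace (4) by

$$\Sigma'=\Sigma_{t,n-1}+B_nB_n^\top,\qquad \Gamma_{t,n}=(I+\Sigma'H_n)^{-1},\qquad \Sigma_{t,n}=\Gamma_{t,n}\Sigma' .$$

We show by induction that the plans for periods $t,\ldots,n$ have an affine parametrization $v$ in which the cost is $P_{t,n}+|v|^2$ and the final stock is $X_{t,n}+Fv$, where $FF^\top=\Sigma_{t,n}$. This is trivial for $n=t-1$.

Given the statement for $n-1$, put

$$v'=(v,u_n),\qquad F'=(F,-B_n),\qquad y=X_{t,n-1}+g_n,\qquad K=I+F'^\top H_nF'.$$

Then $F'F'^\top=\Sigma'$. The matrix $I+\Sigma'H_n$ is invertible because $K$ is, and $F'K^{-1}=\Gamma_{t,n}F'$. In the variable

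$$v''=K^{1/2}\big(v'+K^{-1}F'^\top H_ny\big),$$

the cost and the final stock are

$$P_{t,n-1}+y^\top H_n\Gamma_{t,n}y+|v''|^2\qquad\text{and}\qquad \Gamma_{t,n}y+F'K^{-1/2}v'' .$$

Since $F'K^{-1}F'^\top=\Sigma_{t,n}$, this completes the induction and proves the vector form of Lemma 2.

Write $P_{t+1,n}(x,0)=x^\top\Pi x$. The two identities of Lemma 3 hold by the same argument as before. The penalty is $e^\top\big(I+B_t^\top(H_t+\Pi)B_t\big)e$, and the final stock moves by $-X_{t+1,n}(B_te,0)$.

The proof of Theorem 3.1 uses only these identities, the linearity of $X$ and $U$, and the fact that $P$ is a quadratic form. It therefore applies unchanged. ■
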